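# The Unlabeled Sample Complexity of Conditional Randomization Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much unlabeled data the conditional randomization test needs when the covariate distribution is unknown. We observe $n$ labeled triples $(X,Y,Z)$ and $N$ unlabeled pairs $(X,Z)$, where $X$ has dimension $k$, $Z$ has dimension $d$, and $(X,Z)$ has a $\beta$-Hölder density on the torus that is bounded below. We introduce a resampler that starts from observed values of $X$ and corrects their distribution by a randomized acceptance step. It reproduces the size and power of the oracle test, for every test statistic, once $N$ exceeds

$$
n^{\max\{1,\,d/(2s)\}},\qquad s=\min\Big\{\beta,\ \frac{\beta(d+2)+2k}{d+k+2}\Big\},
$$

by a polylogarithmic factor. The known guarantee for resampling from a fitted model requires $N\gg n^{1+(d+k)/(2\beta)}$. We prove that our exponent is optimal among all resamplers. When $d>2s$ and $N$ is below the threshold, every resampler that is valid for all statistics has trivial worst-case power against local alternatives.

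**KEY WORDS**: Conditional independence, Model-X inference, Unlabeled data, Conditional generation, Minimax lower bound.

## 1 Introduction

Conditional independence tests ask whether a feature $X$ carries information about a response $Y$ beyond that in covariates $Z$. They underlie variable selection and causal discovery. When $Z$ is continuous, no valid test has nontrivial power without further assumptions [SP20]. The conditional randomization test (CRT) [CFJL18] assumes that the law of $X$ given $Z$ is known. It draws copies of $X$ from this law and ranks the observed test statistic among its values on the copies. The test is valid for every statistic and every law of $Y$ given $Z$, so it can be wrapped around any learning algorithm.

In applications, the law of $X$ given $Z$ is learned from unlabeled data. Berrett, Wang, Barber and Samworth [BWBS20] bounded the excess Type I error by the total variation distance between the true and fitted laws of the whole vector $(X_1,\dots,X_n)$, and showed that some statistic essentially attains this bound. The bound vanishes only if the Hellinger error of the fitted model is $o(n^{-1/2})$. For $\beta$-Hölder densities in dimension $d+k$, the minimax estimation rate $N^{-\beta/(2\beta+d+k)}$ then calls for $N\gg n^{1+(d+k)/(2\beta)}$. However, fitting a model is only one way to produce copies. This leaves two questions:

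*How many unlabeled observations are needed to reproduce the oracle CRT for every statistic? With fewer observations, can any resampler remain valid and retain power?*

We answer the first question for all Hölder classes, and the second whenever the required sample size is polynomially larger than $n$. Our resampler takes the $X$-value of an unlabeled observation whose $Z$-value is close to $Z_i$, and removes most of its bias by rejection sampling. The acceptance probability only has to be correct in expectation, so it can be computed from neighborhoods that are usually empty. The requirement that it lie in $[0,1]$ limits how small these neighborhoods can be, and this limit determines $s$.

Our contributions are the following.

- We construct a polynomial-time resampler whose copies are within total variation distance $\widetilde{\mathcal O}(\sqrt n\,N^{-s/d}+N^{-1})$ of oracle copies. Its bandwidths do not depend on $\beta$.
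- We prove a matching lower bound on $N$ for all resamplers, including those that reuse the labeled covariates.
- We show that validity for all statistics can have a polynomial cost. If $\beta>2$ and $d>2s$, there is a polynomial range of $N$ in which a purpose-built test has local power but no valid resampler does.

### 1.1 Related work

Plug-in resamplers draw from a fitted model, such as a generative adversarial network [BS19]. The bound of [BWBS20] is the closest earlier result to ours, and [BCS20] gives an analogue for knockoffs. Zhang, Chen and Leng [ZCL26] recently obtained total variation guarantees for a smoothed residual bootstrap under sparsity. In parametric families, one can instead condition on an exactly or approximately sufficient statistic [HJ20, BJ22]. We know of no earlier lower bound on the unlabeled sample size that covers all resamplers in a nonparametric class.

Nearest-neighbor resamplers [SSS+17, LCZ+23] borrow $X$ from a nearby observation, and our first step is of this kind. A first-order bound on their bias gives the requirement $N\gg n^{d/(2\min\{\beta,1\})}$, so our upper bound is essentially the nearest-neighbor bound when $\beta\le1$. Local permutation tests [KNBW22] shuffle observations within bins of $Z$, and their analysis uses smoothness of both conditional laws.

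Doubly robust tests [SP20, NCDK24] tolerate slower estimation rates, but they use particular statistics and need a model for $Y$ given $Z$. Minimax lower bounds for a single functional, such as the expected conditional covariance, appear in [RTLV09].

That producing samples can be easier than learning their distribution is the theme of sample amplification [AGSV20]. Our acceptance step uses the Bernoulli factory principle that a bounded unbiased estimator yields an exact coin [KO94, LKPR11], together with a series estimator of a reciprocal [Boo07]. Our lower bound uses random local perturbations as in [RTLV09], a statistic resembling the tracing attacks of [DSS+15], and correlated sampling [Bro97, KT02].

### 1.2 Notations

Let $\mathbb T=\mathbb R/\mathbb Z$, $d,k\ge1$, $D=d+k$ and $m=n+N$. Points of $\mathbb T^D$ are written $w=(x,z)$ with $x\in\mathbb T^k$ and $z\in\mathbb T^d$. We write $|\cdot|$ for the Euclidean norm, the induced distance on the torus, and cardinality. Total variation distance is denoted by $\mathrm{TV}$. Constants $c,C$, and those implicit in $\lesssim$ and $\mathcal O$, do not depend on $n$, $N$ or the unknown density. The notation $\widetilde{\mathcal O}$ also hides powers of $\log N$. Throughout,

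$$
s=\min\Big\{\beta,\frac{\beta(d+2)+2k}{D+2}\Big\},\qquad \gamma=\max\Big\{1,\frac d{2s}\Big\}.
$$

Thus $s=\beta$ for $\beta\le2$, while $s=2+(\beta-2)\frac{d+2}{D+2}<\beta$ for $\beta>2$.

### 1.3 Outlines

Section 2 defines the problem, and Section 3 describes the resampler. Section 4 states the upper bound, the lower bound and the main result. Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries

**Conditional Randomization Tests:** The labeled observations $(X_i,Y_i,Z_i)\in\mathbb T^k\times\mathbb R\times\mathbb T^d$, $i\le n$, are i.i.d. Independently, we observe unlabeled pairs $(X_j,Z_j)$, $n<j\le m$. The pairs $W_j=(X_j,Z_j)$, $j\le m$, are i.i.d. with density $p$. The null hypothesis is $H_0:X\perp Y\mid Z$.

Write $\mathbf X^{(0)},\mathbf Y,\mathbf Z$ for the labeled vectors. Given copies $\mathbf X^{(1)},\dots,\mathbf X^{(B)}\in(\mathbb T^k)^n$ and a measurable real statistic $T$, the p-value is

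$$
\mathrm{pv}(T)=\frac{1+|\{1\le b\le B:\ T(\mathbf X^{(b)},\mathbf Y,\mathbf Z)\ge T(\mathbf X^{(0)},\mathbf Y,\mathbf Z)\}|}{B+1}.
$$

The *oracle* draws the entries $X_i^{(b)}$ independently from $p(\cdot\mid Z_i)$.

**Proposition 2.1** ([CFJL18]). *With oracle copies and under $H_0$, $\mathbb P(\mathrm{pv}(T)\le\alpha)\le\alpha$ for every $T$ and every $\alpha\in[0,1]$.*

**Definition 2.1** (Resampler). A resampler is a Markov kernel from $(W_1,\dots,W_m)$ to the copies. It is *$\varepsilon$-valid* over a class $\mathcal P$ if $\mathbb P(\mathrm{pv}(T)\le\alpha)\le\alpha+\varepsilon$ under $H_0$ for all $p\in\mathcal P$, all laws of $Y$ given $Z$, all $T$ and all $\alpha$. Its *oracle gap* is the supremum over $p\in\mathcal P$ of the total variation distance between the laws of $(\mathbf Z,\mathbf X^{(0)},\dots,\mathbf X^{(B)})$ under the resampler and under the oracle.

If the oracle gap is $\varepsilon$, then every rejection probability is within $\varepsilon$ of the oracle's, under the null and under every alternative. In particular, the resampler is $\varepsilon$-valid. Probabilities include the randomness of the unlabeled sample. The statistic may fit arbitrary models to its arguments or to independent auxiliary data, but it does not see the resampler's unlabeled sample.

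**Definition 2.2** (Local alternative). Let $P_0(\mathrm dy\mid z)$ be a Markov kernel. Let $g(x,y,z)$ be bounded, measurable and uniformly Lipschitz in $x$, with $\int g\,P_0(\mathrm dy\mid z)=0$. Under the local alternative $(P_0,g)$, the law of $Y$ given $(X,Z)=(x,z)$ is

$$
(1+n^{-1/2}g(x,y,z))\,P_0(\mathrm dy\mid z).
$$

The *cosine alternative with amplitude $A$* has $P_0$ uniform on $\{-1,1\}$ and $g=A\,\mathrm{sign}(y)\varphi(x)$, where $\varphi(x)=\cos(2\pi x_1)$.

**Definition 2.3** (Hölder norm). Let $j=\lceil\beta\rceil-1$. Then $\|f\|_{C^\beta}$ is the maximum of the sup norms of the derivatives of $f$ of order at most $j$ and the $(\beta-j)$-Hölder constants of those of order $j$.

## 3 Method

The resampler has two components. Section 3.1 arranges the unlabeled data so that every local query receives fresh randomness. Section 3.2 uses such queries to propose and correct copies.

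The method uses a constant $L>1$ with $1/L\le p\le L$. It also uses a $C^2$ kernel $K$ supported in $[-1,1]^D$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Put $K_t=t^{-D}K(\cdot/t)$. We take $N$ larger than a constant throughout.

### 3.1 Batches and Windows

Set

$$
\ell=\lceil\log N\rceil,\quad G=\ell^9,\quad \nu=\frac N{4BG},\quad h=\Big(\frac{\ell^3}\nu\Big)^{1/d},\quad R=h^{\frac{d+2}{D+2}},\quad \rho=h^{\frac dD}.
$$

The quantities $h/R$, $R/\rho$ and $\rho$ tend to zero polynomially in $N$, and

$$
\nu h^d=\nu\rho^D=\ell^3,\qquad \nu R^D=\ell^3(h/R)^2. \tag{3.1}
$$

Each copy receives $G$ *donor batches* and $G$ *probe batches*. The batch sizes are independent Poisson$(\nu)$ variables, and the batches are filled with consecutive unlabeled observations. The algorithm fails if the sizes sum to more than $N$.

To *open* a set $E\subset\mathbb T^D$ as a donor or probe window, we take the first batch of that type in which $E$ is disjoint from all windows already opened. We then reveal the points of that batch in $E$. The algorithm fails if there is no such batch.

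### 3.2 Corrected Donor Sampling

**Donors.** Let $(Uf)(x,z)$ be the average of $f(x,z+hu)$ over $u\in[-1,1]^d$, and put

$$
\bar p=Up,\qquad a=p-\bar p.
$$

For row $i$, we open the donor window $\mathbb T^k\times(Z_i+[-h,h]^d)$. The $X$-values found there are the *donors*. Their density is proportional to $\bar p(\cdot,Z_i)$, so we would like to accept them with probability proportional to $p/\bar p=1+a/\bar p$.

**Probes.** A probe at $w$ with kernel $H$ opens the probe window $w+[-2\rho,2\rho]^D$ and returns $\nu^{-1}\sum_WH(w-W)$, where the sum is over the revealed points. For $t\in\{R,\rho\}$, let $\widehat p_t$ denote a probe with kernel $UK_t$, and $\widehat a_t$ a probe with kernel $K_t-UK_t$. They estimate

$$
\bar p_t=K_t*\bar p\qquad\text{and}\qquad a_t=K_t*a.
$$

**Correction.** From $\ell^2$ separate probes $\widehat p_\rho^{(1)},\widehat p_\rho^{(2)},\dots$, estimate $1/\bar p(w)$ by

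$$
\widehat q=\frac1{2L}\sum_{j=0}^{\ell^2}\ \prod_{l=1}^{j}\Big(1-\frac{\widehat p_\rho^{(l)}}{2L}\Big).
$$

Compute $\widehat q\,'$ in the same way from new probes. With three further probes, set

$$
\widehat r=\widehat q\,\big[\widehat a_R+\widehat a_\rho\,(1-\widehat q\,'\,\widehat p_R)\big]. \tag{3.2}
$$

> **Algorithm 1: Corrected Donor Resampling**
>
> 1. **Input:** $W_1,\dots,W_m$, $B$, $L$, $K$.
> 2. Form the batches as in Section 3.1.
> 3. **Sampling:** For each $b=1,\dots,B$ and $i=1,\dots,n$, using the batches of copy $b$:
>    - Open the donor window of row $i$.
>    - For each donor $x$, compute $\widehat r$ at $(x,Z_i)$ and accept $x$ with probability $(1+\widehat r)/2$, clipped to $[0,1]$.
>    - Let $X_i^{(b)}$ be a uniformly chosen accepted donor. Fail if there is none.
> 4. **Output:** $\mathbf X^{(1)},\dots,\mathbf X^{(B)}$. After a failure, set every copy equal to $\mathbf X^{(0)}$.

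The running time is polynomial in $m$. By (3.1), a neighborhood of width $R$ is usually empty, so $\widehat a_R$ is usually zero. The scale $R$ is chosen so that $\widehat a_R$ stays small even when the neighborhood contains a point. The second term in (3.2) cancels the leading bias of $\widehat q$. It uses $\widehat a_\rho$ because the product $\widehat a_R\widehat p_R$ can be large.

## 4 Theoretical Analysis

We bound the oracle gap of Algorithm 1 in Section 4.1, treat arbitrary resamplers in Section 4.2, and combine the two bounds in Section 4.3. Fix $\beta>0$ and $L>1$, and let $\mathcal P$ be the class of densities satisfying the following assumptions.

**Assumption 4.1** (Lower Bound). $p\ge1/L$ on $\mathbb T^D$.

**Assumption 4.2** (Smoothness). $\|p\|_{C^\beta}\le L$.

Nothing is assumed about the law of $Y$.

### 4.1 Error Bounds in Corrected Donor Sampling

In this subsection $B$ is fixed, and constants may depend on it. The *ideal run* is Algorithm 1 with every window served by a new independent Poisson process of intensity $\nu p$. Put $e_N=h^2$ if $d=1$ and $\beta>2$, and $e_N=h^s$ otherwise.

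**Lemma 4.1** (Acceptance Probability). *In the ideal run, a donor $x$ for a row with $Z_i=z$ is accepted with probability*

$$
\frac{p(x,z)}{2\bar p(x,z)}\,\big(1+\mathcal O(e_N)\big),
$$

*uniformly in $(x,z)$ and $p\in\mathcal P$.*

**Lemma 4.2** (Coupling). *If $nh^d\le1$, then Algorithm 1 and the ideal run can be coupled so that, with probability at least $1-C/N$, neither fails and they return the same copies.*

These lemmas give the upper bound.

**Theorem 4.3** (Oracle Gap). *If $N\ge4Bn\ell^{12}$, then the oracle gap of Algorithm 1 over $\mathcal P$ is at most*

$$
C\Big[\sqrt n\,\Big(\frac{\log^{12}N}N\Big)^{s/d}+\frac1N\Big].
$$

**Remark 4.1.** Theorem 4.3 is also a statement about conditional generation. Once the bound is small, the outputs generated for $n$ random inputs are jointly indistinguishable from real ones, even to an observer who knows $p$. This happens well before $p$ can be estimated to accuracy $n^{-1/2}$.

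### 4.2 Lower Bounds for General Resamplers

Suppose that $m=o(n^{d/(2s)})$. Here $B$ may depend on $n$, and constants do not depend on $B$. In this subsection and Appendix C, we redefine $h$ and $R$.

Choose $h=h_n$ with $mh^d\to0$ and $nh^{2s}\to\infty$. Let $\vartheta=1$ if $\beta\le2$ and $\vartheta=(d+2)/(D+2)$ otherwise. For a small constant $c_0$, set

$$
R=1/\lfloor h^{-\vartheta}\rfloor,\qquad \tau=(h/R)^2\le1,\qquad \mu=c_0R^\beta.
$$

Since $\vartheta(D+2)\ge d+2$ and $s=2+(\beta-2)\vartheta$, we have

$$
R\to0,\qquad mh^d\to0,\qquad mR^D/\tau\to0,\qquad \mu\tau\sqrt n\to\infty. \tag{4.1}
$$

Partition $\mathbb T^D$ into cubic cells of side $R$. For a point $w$, let $Q(w)$ be its cell and $(v,u)\in[0,1)^k\times[0,1)^d$ its rescaled coordinates in that cell. Fix a smooth function $\chi:\mathbb R^D\to[0,1]$ that is positive exactly on $(0,1)^D$, and write $\chi(w)=\chi(v,u)$. Define two vectors in $\mathbb R^{d+2}$ by

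$$
\psi(w)=\chi(w)\,(1,\,u,\,|u|^2),\qquad t(w)=(\tau-|u|^2,\,2u,\,-1).
$$

For points $w,w'$ in the same cell,

$$
\langle t(w),\psi(w')\rangle=\chi(w')\,(\tau-|u-u'|^2). \tag{4.2}
$$

Let $\omega=(\omega_Q)$ assign a point of the unit ball of $\mathbb R^{d+2}$ to each cell, and put

$$
f_\omega(w)=1+\mu\langle\omega_{Q(w)},\psi(w)\rangle,\qquad p_\omega=f_\omega\Big/\!\int f_\omega.
$$

We draw $\omega$ from the prior with Lebesgue density proportional to $(\int f_\omega)^m$, and then draw $W_1,\dots,W_m$ from $p_\omega$.

**Lemma 4.4** (Posterior Mean). *For small $c_0$, every $p_\omega$ belongs to $\mathcal P$. Given $W_1,\dots,W_m$, the vectors $\omega_Q$ are independent, and*

$$
\mathbb E[\omega_Q\mid W_1,\dots,W_m]=\mu\sum_{j:\,W_j\in Q}\lambda_j\,\psi(W_j)
$$

*with data-dependent weights $\lambda_j\in(0,1]$. If $W_j$ is the only observation in its cell, then $\lambda_j=1/(d+4)$.*

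For $\mathbf x\in(\mathbb T^k)^n$, let $I(\mathbf x)$ be the set of rows $i\le n$ for which $(x_i,Z_i)$ shares its cell with no other $(x_j,Z_j)$, $j\le n$. Define a statistic and the set of *moved* rows by

$$
S_\omega(\mathbf x)=\sum_{i\in I(\mathbf x)}\langle\omega_{Q(x_i,Z_i)},t(x_i,Z_i)\rangle,\qquad 
M(\mathbf x)=\{i\le n:\ Q(x_i,Z_i)\ne Q(W_i)\}.
$$

By Lemma 4.4 and (4.2), a row left in its own cell contributes positively to the posterior mean of $S_\omega$. A moved row can do so only if some other $Z_j$ lies within distance $h$ of $Z_i$, which is rare. Thus $S_\omega$ detects any resampler that moves many rows.

**Lemma 4.5** (Detection of Moved Rows). *For each $\eta>0$, there are numbers $\Delta_n>0$ with the following property. Let $V$ be an independent uniform variable on $[0,1]$, and put $\Lambda(\mathbf x)=\lfloor S_\omega(\mathbf x)/\Delta_n+V\rfloor$. With probability tending to one, uniformly over resamplers and over the index $b$, either*

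- *$\Lambda(\mathbf X^{(b)})<\Lambda(\mathbf X^{(0)})$, or*
- *$\Lambda(\mathbf X^{(b)})=\Lambda(\mathbf X^{(0)})$ and $|M(\mathbf X^{(b)})|<\eta n$.*

**Theorem 4.6** (Loss of Power). *Suppose that $n+N=o(n^{d/(2s)})$. Consider any sequence of resamplers that are $\varepsilon_n$-valid over $\mathcal P$, with $\varepsilon_n\to0$. For every local alternative and every $\alpha\in(0,1)$,*

$$
\limsup_{n\to\infty}\ \inf_{p\in\mathcal P}\ \sup_T\ \mathbb P_{p,\mathrm{alt}}\big(\mathrm{pv}(T)\le\alpha\big)\le\alpha.
$$

**Remark 4.2.** The statistic in Theorem 4.6 may be chosen with full knowledge of $p$ and of the alternative. We assume only that the p-value is valid, which is weaker than approximate exchangeability of the copies.

### 4.3 Main Result

**Theorem 4.7.** *Fix $\beta>0$, $L>1$ and $d,k,B\ge1$.*

1. *If $N\ge n^\gamma\log^{13}n$, then the oracle gap of Algorithm 1 over $\mathcal P$ tends to zero.*
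2. *If $N=o(n^\gamma)$, then no sequence of resamplers has oracle gap tending to zero over $\mathcal P$.*
3. *If $N=o(n^\gamma)$ and $d>2s$, then every asymptotically valid sequence of resamplers has trivial local power in the sense of Theorem 4.6.*

For comparison, a test built around one statistic can use signed kernel weights directly. The next proposition is a standard calculation for a density-weighted statistic, in the manner of [PSS89].

**Proposition 4.8.** *Let $\alpha\in(0,1)$ and $N\ge\max\{n,n^{d/(2\beta)}\}$. For large $n$, there is a test of $H_0$ with level $\alpha$ over $\mathcal P$ whose power against the cosine alternative is at least $3/4$ for every $p\in\mathcal P$, provided that $A$ is a sufficiently large constant.*

**Remark 4.3.** When $\beta>2$ and $d>2s$, the range $\max\{n,n^{d/(2\beta)}\}\le N\ll n^{d/(2s)}$ is nonempty. In this range, local alternatives can be detected, but not by a resampler that is valid for all statistics.

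**Remark 4.4.** Since $s>\beta d/D$, the exponent $\gamma$ is always smaller than the plug-in exponent $1+D/(2\beta)$. When $d\ge2s$, it is smaller by more than one. For example, $d=12$, $k=14$ and $\beta=4$ give $s=3$. The plug-in guarantee then requires $N\gg n^{4.25}$, the optimal resampler requires about $n^2$, and Proposition 4.8 uses $n^{1.5}$.

## 5 Conclusion

For Hölder densities bounded below, we have determined the unlabeled sample size at which the CRT can match its oracle, up to logarithmic factors. The dimension of $X$ does not affect the exponent when $\beta\le2$. For $\beta>2$, it moves the effective smoothness from $\beta$ toward $2$, because a sampler cannot give an observation negative weight.

We have not optimized the logarithmic factors or treated domains with a boundary. When $d\le2s$ and $N=o(n)$, our results exclude matching the oracle but do not determine the best power of a valid resampler. The exact detection boundary below the threshold also remains open.

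## Appendix

Appendices A and B prove the upper bound, and Appendix C proves the lower bound. Appendix D proves Theorem 4.7 and Proposition 4.8. Appendix E collects the standard tools.

## A Acceptance Probability

**Proof of Lemma 4.1.** Fix $w=(x,z)$ and evaluate all functions at $w$.

*Mean of the correction.* We have $1/L\le\bar p\le L$ and $\|\bar p\|_{C^\beta}\le L$. Lemma E.1 gives $|\bar p_t-\bar p|\lesssim t^\beta$, so $\bar p_\rho\in[3/(4L),3L/2]$ for large $N$. The probes are independent in the ideal run. Hence

$$
q:=\mathbb E\widehat q=\frac{1-(1-\bar p_\rho/(2L))^{\ell^2+1}}{\bar p_\rho},\qquad 
\mathbb E\widehat r=q\,[a_R+a_\rho(1-q\bar p_R)].
$$

Thus $0<q\le C$. Moreover, $e:=1-q\bar p$ satisfies $|e|\lesssim\rho^\beta+\exp(-c\ell^2)\lesssim\rho^\beta$.

The averaging cube is symmetric, so Taylor's formula gives $\|a\|_\infty\lesssim h^{\min\{\beta,2\}}$. The same bound holds for $a_R$ and $a_\rho$. Therefore

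$$
|\mathbb E\widehat r-a/\bar p|\lesssim e_N \tag{A.1}
$$

if $\beta\le2$ or $d=1$.

Now let $\beta>2$ and $d\ge2$. With $u$ uniform on $[-1,1]^d$,

$$
a(x,z)=-h^2\,\mathbb E_u\int_0^1(1-\theta)\,u^\top\nabla_z^2p(x,z+\theta hu)\,u\,\mathrm d\theta.
$$

Hence $\|a\|_{C^{\beta-2}}\lesssim h^2$, and Lemma E.1 gives $|a_t-a|\lesssim h^2t^{\beta-2}$. Since $1/\bar p=q/(1-e)$,

$$
a/\bar p=q\,(a+ae)+\mathcal O(h^2\rho^{2\beta}).
$$

Subtracting, we obtain

$$
\begin{aligned}
|\mathbb E\widehat r-a/\bar p|
&\lesssim|a_R-a|+|a_\rho-a|\,|e|+|a_\rho|\,|\bar p_R-\bar p|+h^2\rho^{2\beta}\\
&\lesssim h^2R^{\beta-2}+h^2\rho^{2\beta-2}.
\end{aligned}
$$

For $d\ge2$, we have $2d/D\ge(d+2)/(D+2)$, so $\rho^2\le R$. The right side is therefore $\mathcal O(h^2R^{\beta-2})=\mathcal O(h^s)$. This proves (A.1) in all cases.

*Size of the correction.* For $t\in\{R,\rho\}$, both probe kernels are supported in $[-2t,2t]^D$, and

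$$
\|UK_t\|_\infty\lesssim t^{-D},\qquad \|K_t-UK_t\|_\infty\lesssim h^2t^{-D-2}.
$$

By (3.1), each $\widehat p_\rho$ has summands of size $\mathcal O(\ell^{-3})$ and variance $\mathcal O(\ell^{-3})$. The expected number of points in $w+[-2R,2R]^D$ tends to zero. By Lemma E.2, the following hold outside an event $F$ of probability at most $C\exp(-c\ell^2)$:

- every probe $\widehat p_\rho$ used in (3.2) lies in $[1/(2L),2L]$;
- the probe $\widehat a_\rho$ reveals at most $C\ell^3$ points;
- each of $\widehat a_R$ and $\widehat p_R$ reveals at most $\ell^2$ points in $w+[-2R,2R]^D$.

Outside $F$, summing a geometric series gives $0\le\widehat q,\widehat q\,'\le2L$. By (3.1), we also have

$$
|\widehat a_R|\lesssim\ell^{-1},\qquad |\widehat a_\rho|\lesssim(h/\rho)^2,\qquad |\widehat p_R|\lesssim(R/h)^2.
$$

Thus $|\widehat r|\lesssim\ell^{-1}+(R/\rho)^2$, and for large $N$ no clipping occurs outside $F$.

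For large $N$, we have $\mathbb E(1-\widehat p_\rho/(2L))^2\le1$, so $(\mathbb E\widehat q^{\,2})^{1/2}\le\ell^2+1$. Every probe has second moment at most $N^C$, and independence gives $\mathbb E\widehat r^{\,2}\le N^C$. By Cauchy–Schwarz, clipping changes the acceptance probability by at most $N^C\exp(-c\ell^2)\lesssim e_N$. The lemma follows from (A.1) and $1+a/\bar p=p/\bar p\ge L^{-2}$. ∎

## B Oracle Gap

**Proof of Lemma 4.2.** Extend the unlabeled sample to an infinite i.i.d. sequence. The batches formed from it are independent Poisson processes of intensity $\nu p$. Their total size is Poisson$(N/2)$, and it exceeds $N$ with probability at most $\exp(-cN)$.

Apart from this event, Lemma E.3 couples the two runs until some window has no available batch. Such a window must meet at least $G$ earlier windows of the same type and copy. We bound the probability of this in the ideal run, where the rows are independent. Fix one copy.

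*Donor windows.* Cover $\mathbb T^d$ by $\mathcal O(h^{-d})$ cubes of side $\mathcal O(h)$ so that every cube of side $4h$ lies in one of them. The number of labeled $Z_i$ in each is binomial with mean $\mathcal O(nh^d)=\mathcal O(1)$. By Chernoff's inequality and a union bound, all these counts are at most $\ell^2$, except with probability $N^C\exp(-c\ell^2)$. Each donor window then meets at most $\ell^2<G$ others.

*Probe windows.* Given $Z_i$, the donors of row $i$ form a Poisson process with intensity $2^d\ell^3\bar p(\cdot,Z_i)$. Except with probability $N^C\exp(-c\ell^3)$, every row has at most $C\ell^3$ donors.

Cover $\mathbb T^D$ by $\mathcal O(\rho^{-D})$ cubes of side $\mathcal O(\rho)$ so that every cube of side $8\rho$ lies in one of them. Row $i$ has a donor $x$ with $(x,Z_i)$ in a given cube with probability at most $C\ell^3\rho^D$. Since $n\rho^D=nh^d\le1$, at most $C\ell^3$ rows do so for each cube, except with probability $N^C\exp(-c\ell^3)$. Each donor uses $2\ell^2+3$ probes. Hence each probe window meets at most $C\ell^8<G$ others.

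Finally, by Lemma 4.1 and Poisson thinning, the number of accepted donors for a row is Poisson with mean at least $c\ell^3$, given $Z_i$. All $nB$ such numbers are positive except with probability $nB\exp(-c\ell^3)$. The exceptional probabilities sum to at most $C/N$. ∎

**Proof of Theorem 4.3.** The hypothesis is equivalent to $nh^d\le1$. In the ideal run, condition on the labeled data. The accepted donors for the different pairs $(i,b)$ form independent Poisson processes. By Lemma 4.1, their intensities are

$$
2^{d-1}\ell^3\,p(x,Z_i)\,(1+\mathcal O(e_N)).
$$

Conditionally on such a process being nonempty, a uniformly chosen point has the normalized intensity as its density, which is $p(x\mid Z_i)(1+\mathcal O(e_N))$. Its $\chi^2$ divergence from $p(\cdot\mid Z_i)$, and hence its Kullback–Leibler divergence, is $\mathcal O(e_N^2)$.

Tensorization, Pinsker's inequality and Lemma 4.2 bound the oracle gap by $C(\sqrt n\,e_N+1/N)$. If $e_N=h^s$, this is the claim. Otherwise $d=1$, and $\sqrt n\,h^2\le h^{3/2}\lesssim1/N$. ∎

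## C Lower Bound

**Proof of Lemma 4.4.** All derivatives of $\chi$ vanish on the boundary of the unit cube. By scaling, $\|f_\omega-1\|_{C^\beta}\lesssim\mu R^{-\beta}=c_0$. Since $L>1$, a small $c_0$ gives $p_\omega\in\mathcal P$ and $f_\omega\ge1/2$.

The prior cancels the normalizing constant in the likelihood. The posterior density is therefore proportional to $\prod_jf_\omega(W_j)$, which factorizes over cells. The factor for cell $Q$ is the function

$$
F(\theta)=\prod_{j:\,W_j\in Q}\big(1+\mu\langle\theta,\psi(W_j)\rangle\big)
$$

on the unit ball. Because $1-|\theta|^2$ vanishes on the boundary of the ball, integration by parts gives

$$
\int\theta\,F(\theta)\,\mathrm d\theta=\frac12\int(1-|\theta|^2)\,\nabla F(\theta)\,\mathrm d\theta.
$$

Dividing by $\int F$ proves the formula for the mean, with

$$
\lambda_j=\mathbb E\Big[\frac{1-|\omega_Q|^2}{2f_\omega(W_j)}\,\Big|\,W_1,\dots,W_m\Big]\in(0,1].
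$$

If $W_j$ is alone in its cell, then $F=f_\omega(W_j)$ has average one over the ball. In that case $\lambda_j$ is the average of $(1-|\theta|^2)/2$ over the ball, which is $1/(d+4)$. ∎

**Proof of Lemma 4.5.** Write $\chi_j=\chi(W_j)$, and let $u_j$ be the rescaled coordinate of $Z_j$. For $i\le n$, set

$$
A_i=|\{j\le m:\ j\ne i,\ |Z_j-Z_i|<h\}|,\qquad A_i'=|\{j\le m:\ j\ne i,\ W_j\in Q(W_i)\}|.
$$

Since $p_\omega\le L$, we have $\mathbb EA_i\lesssim mh^d$ and $\mathbb EA_i'\lesssim mR^D$.

Let $\bar S(\mathbf x)$ be the posterior mean of $S_\omega(\mathbf x)$. By Lemma 4.4 and (4.2), a row $i\in I(\mathbf x)$ contributes

$$
\mu\sum_{j:\,W_j\in Q(x_i,Z_i)}\lambda_j\chi_j\,(\tau-|u_i-u_j|^2) \tag{C.1}
$$

to $\bar S(\mathbf x)$. The term $j=i$ is present exactly when $i\notin M(\mathbf x)$. Any other term is at most $\mu\tau$, and it is positive only if $|Z_j-Z_i|<h$. Rows outside $I(\mathbf x)$ contribute zero. Hence, for every $\mathbf x$,

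$$
\bar S(\mathbf x)\le\mu\tau\Big(\sum_{i\notin M(\mathbf x)}\lambda_i\chi_i+\sum_iA_i\Big), \tag{C.2}
$$

where sums over $i$ run over labeled rows.

Now take $\mathbf x=\mathbf X^{(0)}$. If $A_i'=0$, row $i$ contributes exactly $\mu\tau\lambda_i\chi_i$. If $A_i'\ge1$, it contributes at least $-\mu dA_i'$ by (C.1), and $\tau\lambda_i\chi_i\le A_i'$. Thus

$$
\bar S(\mathbf X^{(0)})\ge\mu\tau\sum_i\lambda_i\chi_i-\mu(d+1)\sum_iA_i'. \tag{C.3}
$$

Lemma 4.4 also gives $\lambda_i\chi_i\ge\chi_i/(d+4)-A_i'$.

The copies are conditionally independent of $\omega$ given $W_1,\dots,W_m$. Given these observations and the copies, $S_\omega(\mathbf X^{(b)})$ is a sum of at most $n$ bounded terms from distinct cells, which are independent. Its conditional mean is $\bar S(\mathbf X^{(b)})$, and its conditional variance is $\mathcal O(n)$. This includes $b=0$. Combining this with (C.2) and (C.3) gives

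$$
\frac{S_\omega(\mathbf X^{(0)})-S_\omega(\mathbf X^{(b)})}{\mu\tau n}\ge\frac1{(d+4)n}\sum_{i\in M(\mathbf X^{(b)})}\chi_i-\zeta_b, \tag{C.4}
$$

where $\zeta_b\ge0$ and, by (4.1),

$$
\mathbb E\zeta_b\lesssim mh^d+\frac{mR^D}\tau+\frac1{\mu\tau\sqrt n}\longrightarrow0.
$$

Since $p_\omega\le L$ and $\chi>0$ on the open cube, we can choose $\chi_0>0$ with $\mathbb P(\chi_i<\chi_0\mid\omega)\le\eta/4$ for all $n$ and $\omega$. By Chebyshev's inequality, with probability tending to one, at most $\eta n/2$ labeled rows have $\chi_i<\chi_0$. On this event, $|M(\mathbf X^{(b)})|\ge\eta n$ makes the first term on the right of (C.4) at least $\kappa:=\chi_0\eta/(2d+8)$.

Set $\Delta_n=\mu\tau n\kappa/2$. Averaging over $V$ gives

$$
\mathbb P\big(\Lambda(\mathbf X^{(b)})>\Lambda(\mathbf X^{(0)})\big)\le2\,\mathbb E\zeta_b/\kappa\longrightarrow0.
$$

If the first term on the right of (C.4) is at least $\kappa$ and $\zeta_b\le\kappa/2$, then $S_\omega(\mathbf X^{(0)})-S_\omega(\mathbf X^{(b)})\ge\Delta_n$. In that case $\Lambda(\mathbf X^{(b)})<\Lambda(\mathbf X^{(0)})$. These two facts prove the lemma. ∎

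**Proof of Theorem 4.6.** We convert any statistic $T$ into a statistic $T'$ that ignores the response and rejects nearly as often as $T$ does under the alternative.

Fix $\eta>0$ and take $\Lambda$ from Lemma 4.5. Let $P_{\mathbf x}$ be the law of the response vector under the alternative when the covariates are $(\mathbf x,\mathbf Z)$. Apply Lemma E.4 with base measure $\bigotimes_iP_0(\cdot\mid Z_i)$, generating its draws by conditional quantile transforms. This gives vectors $\mathbf Y(\mathbf x)\sim P_{\mathbf x}$ that are measurable functions of $\mathbf x$, $\mathbf Z$ and an independent seed $\xi$.

For large $n$, we have $1+n^{-1/2}g\ge1/2$. As $g$ is Lipschitz in $x$, the $\chi^2$ divergence between the $i$th factors of $P_{\mathbf x}$ and $P_{\mathbf X^{(0)}}$ is at most $C|x_i-X_i|^2/n$. If $|M(\mathbf x)|<\eta n$, then Lemma E.4 and Pinsker's inequality give

$$
\mathbb P_\xi\big(\mathbf Y(\mathbf x)\ne\mathbf Y(\mathbf X^{(0)})\big)\lesssim\Big(\frac1n\sum_i|x_i-X_i|^2\Big)^{1/2}\lesssim\sqrt{\eta+R^2}. \tag{C.5}
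$$

Call copy $b$ *good* if either

- $\Lambda(\mathbf X^{(b)})<\Lambda(\mathbf X^{(0)})$, or
- $\Lambda(\mathbf X^{(b)})=\Lambda(\mathbf X^{(0)})$ and $\mathbf Y(\mathbf X^{(b)})=\mathbf Y(\mathbf X^{(0)})$.

Let $\phi$ be the number of copies that are not good, divided by $B+1$. Lemma 4.5 and (C.5) give $\mathbb E\phi\le\delta_n:=C\sqrt\eta+o(1)$. Fix a value of $\omega$ with $\mathbb E[\phi\mid\omega]\le\delta_n$. This choice does not depend on $T$.

Given $T$, let $\sigma:\mathbb R\to(0,1)$ be strictly increasing and define

$$
T'(\mathbf x,\mathbf Z)=\Lambda(\mathbf x)+\sigma\big(T(\mathbf x,\mathbf Y(\mathbf x),\mathbf Z)\big).
$$

For each value of $(V,\xi)$, this is a fixed statistic that does not use the response. Validity at $p_\omega$ therefore gives $\mathbb P(\mathrm{pv}(T')\le\alpha')\le\alpha'+\varepsilon_n$ for every $\alpha'$.

Compute $\mathrm{pv}(T)$ with the response $\mathbf Y=\mathbf Y(\mathbf X^{(0)})$. The resampler does not see the response, so this p-value has exactly its distribution under the alternative with covariate density $p_\omega$. For a good copy,

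$$
T'(\mathbf X^{(b)},\mathbf Z)\ge T'(\mathbf X^{(0)},\mathbf Z)\quad\Longrightarrow\quad T(\mathbf X^{(b)},\mathbf Y,\mathbf Z)\ge T(\mathbf X^{(0)},\mathbf Y,\mathbf Z).
$$

Hence $\mathrm{pv}(T')\le\mathrm{pv}(T)+\phi$. By Markov's inequality,

$$
\mathbb P_{p_\omega,\mathrm{alt}}(\mathrm{pv}(T)\le\alpha)\le\mathbb P\big(\mathrm{pv}(T')\le\alpha+\sqrt{\delta_n}\big)+\sqrt{\delta_n}\le\alpha+\varepsilon_n+2\sqrt{\delta_n}.
$$

This holds for every $T$. Let $n\to\infty$ and then $\eta\to0$. ∎

## D Main Result

Let $f(z)=\int p(x,z)\,\mathrm dx$. Since $p\ge1/L$ and $\int(\varphi-c)^2\,\mathrm dx\ge1/2$ for every constant $c$,

$$
f(z)\,\mathrm{Var}(\varphi(X)\mid Z=z)\ge\frac1{2L}\qquad\text{for all }z. \tag{D.1}
$$

**Proof of Theorem 4.7.** If $N\ge n^\gamma\log^{13}n$, then $\ell^{12}/N\lesssim1/(n^\gamma\log n)$. Since $\gamma\ge1$ and $\gamma s/d\ge1/2$, Theorem 4.3 applies for large $n$ and its bound tends to zero. This proves part 1.

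If $d>2s$ and $N=o(n^\gamma)$, then $n+N=o(n^{d/(2s)})$. Part 3 is therefore Theorem 4.6.

For part 2, suppose that the oracle gap tends to zero. We consider two cases.

*Case $d>2s$.* Take the cosine alternative and $T=n^{-1/2}\sum_iY_i\varphi(x_i)$. With oracle copies, $T(\mathbf X^{(0)},\mathbf Y,\mathbf Z)-T(\mathbf X^{(b)},\mathbf Y,\mathbf Z)$ has variance at most $4$. By (D.1), its mean is $A\,\mathbb E\,\mathrm{Var}(\varphi(X)\mid Z)\ge A/(2L)$.

At level $\alpha=1/(B+1)\le1/2$, the oracle thus has power at least $1-16BL^2/A^2$ for every $p\in\mathcal P$. This exceeds $3/4$ for large $A$. The resampler is asymptotically valid and has the same power up to $o(1)$, which contradicts part 3.

*Case $d\le2s$.* Here $N=o(n)$. For large $n$, the densities $p_\pm(x,z)=1\pm n^{-1/2}\varphi(x)$ belong to $\mathcal P$. By the central limit theorem for the log-likelihood ratio, the total variation distance between samples of size $(c+o(1))n$ from $p_+$ and $p_-$ tends to $2\Phi(\sqrt{c/2})-1$, where $\Phi$ is the standard normal distribution function. The same holds for their $X$-marginals.

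The resampler's input has $c=1$. The oracle pair $(\mathbf X^{(0)},\mathbf X^{(1)})$ consists of $2n$ independent draws from the $X$-marginal, so it has $c=2$. A vanishing oracle gap would violate the data processing inequality. ∎

**Proof of Proposition 4.8.** Let $K^Z$ be the $z$-marginal of $K$, and put $t=n^{-1/(2\beta)}$ and $K_t^Z=t^{-d}K^Z(\cdot/t)$. Define

$$
H_{ij}=\mathrm{sign}(Y_i)\,K_t^Z(Z_i-Z_j)\,\big(\varphi(X_i)-\varphi(X_j)\big),\qquad 
\Gamma=\frac1{\sqrt n\,N}\sum_{i\le n<j}H_{ij}.
$$

The conditional means of $H_{ij}$ given either observation are bounded, and $\mathbb EH_{ij}^2\lesssim t^{-d}$. For any law of the response, it follows that

$$
\mathrm{Var}\,\Gamma\lesssim1+\frac nN+\frac1{Nt^d}\lesssim1.
$$

Both $f$ and $z\mapsto\int\varphi(x)p(x,z)\,\mathrm dx$ have $C^\beta$ norm at most $L$. Lemma E.1 and $\sqrt n\,t^\beta=1$ give

$$
\mathbb E\Gamma=\sqrt n\,\mathbb E\big[\mathrm{sign}(Y)\,f(Z)\,\big(\varphi(X)-\mathbb E[\varphi(X)\mid Z]\big)\big]+\mathcal O(1).
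$$

The first term vanishes under $H_0$. By (D.1), it is at least $A/(2L)$ under the cosine alternative. The implicit constants do not depend on $A$. By Chebyshev's inequality, rejecting when $\Gamma>C/\sqrt\alpha$ gives level $\alpha$, and power at least $3/4$ for large $A$. ∎

## E Auxiliary Lemmas

The first two lemmas are standard.

**Lemma E.1** (Kernel Bias; see [Tsy09]). *For $0<\beta'\le\beta$ and $0<t\le1/4$, we have $\|K_t*f-f\|_\infty\le Ct^{\beta'}\|f\|_{C^{\beta'}}$. The same holds for $K^Z$ on $\mathbb T^d$.*

**Lemma E.2** (Bernstein's Inequality; see [Rey03]). *Let $\Pi$ be a Poisson process with finite intensity measure $\pi$, and let $|H|\le M$. Then $\sum_{W\in\Pi}H(W)$ has mean $\int H\,\mathrm d\pi$ and variance $v=\int H^2\,\mathrm d\pi$. It deviates from its mean by at least $y$ with probability at most $2\exp\big(-y^2/(2v+2My/3)\big)$.*

**Lemma E.3** (Fresh Windows). *Consider finitely many independent Poisson processes with finite intensity measure $\pi$. At each step, choose a process and a window measurably from past observations and independent randomness. Suppose that the window is disjoint from all windows previously opened in that process. Then, given the past, the revealed points form a Poisson process with intensity $\pi$ restricted to the window.*

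*Proof.* We show by induction that, given the past, the unrevealed parts are independent Poisson processes with the restricted intensities. Given the past, the next window is a fixed subset of one unrevealed region. Restrictions of a Poisson process to disjoint sets are independent Poisson processes. This proves the claim for the next window and preserves the induction hypothesis. ∎

**Lemma E.4** (Correlated Sampling [Bro97, KT02]). *Let $P_x$ have jointly measurable densities $f_x\le M$ with respect to a probability measure $P$. Draw $(Y^j,V_j)$, $j\ge1$, independently from $P\otimes\mathrm{Unif}[0,M]$. Let $Y(x)=Y^j$ for the first $j$ with $V_j\le f_x(Y^j)$. Then $Y(x)\sim P_x$, and $\mathbb P(Y(x)\ne Y(x'))\le2\,\mathrm{TV}(P_x,P_{x'})$.*

*Proof.* The first claim is the correctness of rejection sampling. Put $\delta=\mathrm{TV}(P_x,P_{x'})$. The first index accepted for at least one of $x,x'$ is accepted for both with probability

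$$
\frac{\int\min\{f_x,f_{x'}\}\,\mathrm dP}{\int\max\{f_x,f_{x'}\}\,\mathrm dP}=\frac{1-\delta}{1+\delta}\ge1-2\delta.\qquad ∎
$$
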